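# Adversarial Low-Rank MDPs without Loss Structure or a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank MDPs with an unknown transition, adversarial losses and bandit feedback. The learner has only a class $\Phi$ that contains the transition features. Liu, Mhammedi, Wei and Zimmert (2024) obtained $T^{2/3}$ regret in this model-free setting, assuming linear losses and an oblivious adversary. We improve the rate to $\sqrt T$ and remove both assumptions. For arbitrary, adaptively chosen losses, our regret against a policy class $\Pi$ is $\widetilde O\big(H^2d^3A\sqrt{T(d+\log(|\Pi||\Phi|))}\big)$ with high probability, where $d$ is the rank, $H$ the horizon and $A$ the number of actions. A lower bound shows that the dependence on $A$, $T$ and $\log(|\Pi||\Phi|)$ is optimal up to logarithms. In particular, the lack of a model class costs a factor $\sqrt A$. Against all policies, we obtain $\sqrt T$ regret for linear losses with unknown features, and a tight $T^{3/4}$ rate when the loss features change in every episode. The algorithm is not computationally efficient.

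## 1 Introduction

In a low-rank MDP, the transition factors as $P^\star(x'\mid x,a)=\phi^\star(x,a)^\top\mu^\star(x')$, and neither factor is known. A *model-based* learner receives classes $\Phi\ni\phi^\star$ and $\Upsilon\ni\mu^\star$. A *model-free* learner receives only $\Phi$, so in a large state space it cannot estimate the law of the next state.

Liu, Mhammedi, Wei and Zimmert (2024), henceforth LMWZ, gave the first guarantees for adversarial losses with bandit feedback and an unknown transition in this setting. Their rates are $T^{2/3}$, or $T^{4/5}$ for oracle-efficient algorithms. Liu, Wei and Zimmert (2025a) later reached $\sqrt T$ in the model-based case.

The model-free results we know of all require a linear loss. LMWZ show that some restriction is needed to compete with *all* policies. That lower bound does not prevent competing with a given class $\Pi$ under arbitrary losses, as one does in adversarial contextual bandits. The obstacle is that such a loss can depend on exactly those parts of $\mu^\star$ that a model-free learner never learns.

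We show that this obstacle does not affect the rate in $T$, but does affect the dependence on $A$. Table 1 compares the results, and Appendix A reviews related work.

**Table 1.** Bandit feedback with unknown transition. Only the dependence on $T$ is shown. The comparator is a class $\Pi$ for arbitrary losses, and all policies otherwise. Rows marked † are oracle-efficient.

| Result | Classes | Loss | Adversary | Regret |
|---|---|---|---|---|
| LMWZ, Thm. 3.2 | $\Phi,\Upsilon$ | arbitrary | oblivious | $T^{2/3}$ |
| Liu et al. (2025a) | $\Phi,\Upsilon$ | any convex class | adaptive, pseudo-regret | $\sqrt T$ |
| LMWZ, Thm. D.1 | $\Phi$ | linear, unknown feature | oblivious | $T^{2/3}$ |
| LMWZ, Thm. 4.1† | $\Phi$ | linear, unknown feature | oblivious | $T^{4/5}$ |
| LMWZ, Thm. 4.2† | $\Phi$ | linear, known feature | adaptive | $T^{4/5}$ |
| **Theorem 3.1** | $\Phi$ | **arbitrary** | adaptive | $\sqrt T$ |
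| **Corollary 3.2** | $\Phi$ | linear, unknown feature | adaptive | $\sqrt T$ |
| **Corollary 3.3** | $\Phi$ | linear, changing feature | adaptive | $T^{3/4}$ (tight) |

- **$\sqrt T$ regret for arbitrary losses (Theorem 3.1).** The algorithm runs exploration by optimization over a confidence set of transitions. The main new tool is a family of tests that evaluates one policy from the episodes of others without estimating $\mu^\star$.
- **Regret against all policies (Corollaries 3.2 and 3.3).** For linear losses we improve the $\widetilde O(d^8H^6AT^{2/3}\log|\Phi|)$ bound of LMWZ in $T$, $d$, $H$ and $\log|\Phi|$. We also allow the adversary to change the loss representation.
- **Lower bounds (Theorems 4.1 and 4.2).** For arbitrary losses, model-free regret must be linear in $A$, whereas $\sqrt A$ is achievable with a model class.

## 2 Preliminaries

The state space $\mathcal X$ is countable and layered, the action set $\mathcal A$ has size $A$, and the initial state is fixed. We write $z=(x,a)$. For a transition $P=(P_1,\dots,P_{H-1})$ and a policy $\pi$, let $d_h^{P,\pi}(x)$ and $d_h^{P,\pi}(z)$ be the occupancies at layer $h$. For a measure $D$, write $D(f)=\sum_zD(z)f(z)$. Also write $P_hU(z)=\sum_{x'}P_h(x'\mid z)U(x')$. A loss $\ell=(\ell_h)_{h\le H}$ takes values in $[0,1]$, and $V^{P,\pi}(\ell)=\sum_hd_h^{P,\pi}(\ell_h)$.

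In episode $t$, the adversary chooses $\ell^t$ as a function of the past. The learner simultaneously draws $\pi^t$, then observes its trajectory $z^t_{1:H}$ and the losses along it. For a finite class $\Pi$ of deterministic Markov policies,
$$\mathrm{Reg}_T(\Pi)=\sum_{t=1}^TV^{P^\star,\pi^t}(\ell^t)-\min_{\pi\in\Pi}\sum_{t=1}^TV^{P^\star,\pi}(\ell^t).$$
We write $\mathrm{Reg}_T$ when the minimum is over all Markov policies.

**Function approximation.** For $\mathbb R^d$-valued features $\phi=(\phi_1,\dots,\phi_H)$, let $\mathcal P(\phi)$ contain all transitions of the form $P_h(x'\mid z)=\phi_h(z)^\top\mu_{h+1}(x')$, with $\mu$ unrestricted.

**Assumption 2.1 (Model-free realizability).** The learner knows a finite class $\Phi$ such that $P^\star\in\mathcal P(\phi^\star)$ for some $\phi^\star\in\Phi$.

**Conventions.** For the upper bounds we prepend two dummy layers, so that $\ell_1=\ell_2=0$. We assume $T\ge2dAH$, since the bounds are trivial otherwise. The learner replaces each observed loss by an independent bit $b_h$ with that mean. Its observation $o=(z_{1:H},b_{1:H})$ then lies in a countable set. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $\log T$.

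**Other notation.** For a large absolute constant $c_0$, set
$$\varepsilon=T^{-2},\qquad r=d\log_2(1+T^5),\qquad \beta=c_0\big(\log(|\Pi||\Phi|/\delta)+d\log T\big).$$

Let $\mathcal L_h(\phi)$ be the set of $[0,1]$-valued functions that are linear in $\phi_h$. It lies in the unit ball of a normed space of dimension at most $d$. It therefore has a sup-norm $\varepsilon$-net $\mathcal G_h(\phi)\subset\mathcal L_h(\phi)$ of size at most $(3/\varepsilon)^d$. Let $\mathcal L_h$ and $\mathcal G_h$ be the unions over $\phi\in\Phi$.

Let $\mathcal B_h$ consist of the whole layer and the sets $\{g>g'\}$ with $g,g'\in\mathcal G_h$. Rounding to the net shows that, for all $c\geq0$ and $u,u'\in c\mathcal L_h$, some $B\in\mathcal B_h$ satisfies
$$(u-u')_+\le \mathbf 1_B\,(u-u')+2c\varepsilon. \tag{1}$$

Finally, let $m_h^P(x')=\sup_zP_h(x'\mid z)$. By Lemma E.1, $\sum_{x'}m_h^P(x')\le d$.

## 3 A Model-Free Algorithm for Arbitrary Losses

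### 3.1 Algorithm Description

Although $\ell_{h+1}$ is arbitrary, the function $z\mapsto P^\star_h(x'\mid z)\ell_{h+1}(x',a')$ is linear in $\phi_h^\star$ for each fixed $(x',a')$. Our analysis treats these pairs separately.

It remains to evaluate a policy on such a function using the episodes of other policies. The natural importance weights depend on $\mu^\star$ and on the whole distribution over policies, so they are too complex for a union bound. We replace them by indicators built from a sequence of sampled policies.

**Record tests.** A *labelled policy* is a pair $(\pi,\psi)$ with $\pi\in\Pi$ and $\psi\in(\varepsilon\mathbb Z)^d\cap[-1,1]^d$. A list $K$ of vectors *covers* $\psi$ if
$$\psi^\top\Big(\varepsilon^2I+\sum_{v\in K}vv^\top\Big)^{-1}\psi\le1.$$

Given labelled policies $(\pi_i,\psi_i)_{i=0}^n$ with $n\le T$, we build a list for each pair $(x,a)$, starting from $K_0(x,a)=\emptyset$. Index $i\ge1$ is a *record* at $(x,a)$ if $\pi_i(x)=a$ and $K_{i-1}(x,a)$ does not cover $\psi_i$. In that case $K_i(x,a)$ is obtained by appending $\psi_i$. Otherwise the list is unchanged. Define
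$$\chi_i(x)=\mathbf 1\big\{i\text{ is a record at }(x,\pi_0(x)),\text{ and }K_{i-1}(x,\pi_0(x))\text{ does not cover }\psi_0\big\}.$$

Each record at least doubles $\det(\varepsilon^2I+\sum vv^\top)$, which lies between $\varepsilon^{2d}$ and $(\varepsilon^2+T)^d$. So every pair has at most $r$ records, and $\sum_i\chi_i\le r$.

Let $\mathcal U_h^n$ contain all maps $U=(U_1,\dots,U_n)$ on layer $h$ of the form
$$U_i(x)=r^{-1}\chi_i(x)\,(\mathbf 1_Bu)(x,\pi_0(x)),\qquad B\in\mathcal B_h,\ u\in\mathcal L_h,$$
over all choices of labelled policies. Let $\mathcal L_h^n$ contain all $g=(g_1,\dots,g_n)$ with $g_i\in\mathcal L_h$ and $\sum_ig_i\le1$.

**Confidence set.** For vectors $g,g',y$, let
$$\tau(g,g',y)=\sum_{i}\frac{g_i-g_i'}{g_i+g_i'+1/T}\Big(y_i-\frac{g_i+g_i'}2\Big).$$
Put $D_{t,h}^P=\sum_{s<t}d_h^{P,\pi^s}$. The set $\mathcal C_t$ consists of those $P\in\bigcup_{\phi\in\Phi}\mathcal P(\phi)$ such that
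$$D^P_{t,h}\Big(\big\|\sqrt g-\sqrt{P_hU}\big\|_2^2\Big)+4\sum_{s<t}\tau\big(g(z_h^s),P_hU(z_h^s),U(x_{h+1}^s)\big)\le\frac{n\beta}2 \tag{2}$$
for all $h<H$, $n\le T$, $U\in\mathcal U_{h+1}^n$ and $g\in\mathcal L_h^n$. Square roots are coordinatewise.

**Uncertainty.** Let $N^P_{t,h}=\{z:D_{t,h}^P(z)<\max_{\pi\in\Pi}d_h^{P,\pi}(z)\}$. With $0/0=0$, define
$$w_{t,h}^P(\pi)=d_h^{P,\pi}(N^P_{t,h})+\Big(\sum_{z\notin N^P_{t,h}}\frac{d_h^{P,\pi}(z)^2}{D_{t,h}^P(z)}\Big)^{1/2},\qquad w_t^P=\sum_{h=1}^Hw^P_{t,h}.$$
By Cauchy–Schwarz, every $F\ge0$ satisfies
$$d_h^{P,\pi}(F)\le w^P_{t,h}(\pi)\max\Big\{\sup F,\ \sqrt{D^P_{t,h}(F^2)}\Big\}. \tag{3}$$
For $\pi\in\Pi$ we have $T^{-1/2}\le w^P_{t,h}(\pi)\le2$. The lower bound is (3) with $F=1$.

**Choosing a policy.** An *expert* is a pair $e=(\pi_e,\phi_e)\in\mathcal E:=\Pi\times\Phi$. Let $\Omega_t$ contain all triples $\omega=(e,P,\ell)$ with $P\in\mathcal C_t\cap\mathcal P(\phi_e)$ and $\ell$ any loss.

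The learner keeps weights $\rho_t\in\Delta(\mathcal E)$. It chooses a distribution $q\in\Delta(\Pi)$ and an update rule $\sigma(\cdot\mid\pi,o)\in\Delta(\mathcal E)$ subject to $\sigma(\cdot\mid\pi,o)\ge\rho_t/2$. Its objective is
$$J_t(q,\sigma;\omega)=\mathbb E_{\pi\sim q}\left[V^{P,\pi}(\ell)-V^{P,\pi_e}(\ell)-\gamma w_t^P(\pi)-\frac1\eta\,\mathbb E_{o\sim(P,\ell,\pi)}\Big(1-\sqrt{\tfrac{\rho_t(e)}{\sigma(e\mid\pi,o)}}\Big)\right].$$
With $C$ the absolute constant of Lemma B.4, the parameters are
$$\Gamma=CHAr\sqrt d\log T,\qquad \gamma=CHr^{3/2}d\sqrt{A\beta\log T},\qquad\eta=\Gamma^{-1}\sqrt{\beta/T}.$$

> **Algorithm 1.** Let $\rho_1$ be uniform on $\mathcal E$. For $t=1,\dots,T$:
> 1. Choose $(q_t,\sigma_t)$ minimizing $\sup_{\omega\in\Omega_t}J_t(q,\sigma;\omega)$. If $\Omega_t$ is empty, choose any feasible pair.
> 2. Play $\pi^t\sim q_t$ and observe $o^t$.
> 3. Set $\rho_{t+1}=\sigma_t(\cdot\mid\pi^t,o^t)$.

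### 3.2 Algorithm Guarantee

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $e^{-\sqrt T}\le\delta<1$. For every adaptive adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T(\Pi)\le\widetilde O\Big(H^2d^3A\sqrt{T\big(d+\log(|\Pi||\Phi|/\delta)\big)}\Big).$$

The proof is in Appendix B. Structure in the loss is now needed only to make a small class $\Pi$ contain a near-optimal policy. The next two corollaries, proved in Appendix C, hold under the conditions of Theorem 3.1.

**Corollary 3.2 (Unknown loss feature).** *If $\ell_h^t\in\mathcal L_h(\phi^\star)$ for all $t,h$, then a suitable $\Pi$ gives, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\widetilde O\Big(H^2d^3A\sqrt{T\big(Hd+\log(|\Phi|/\delta)\big)}\Big).$$

This covers both loss assumptions of LMWZ, since a separate known loss feature can be appended to each $\phi\in\Phi$.

**Corollary 3.3 (Changing loss feature).** *If each $\ell^t_h$ is linear in some feature from $\Phi$, which may depend on $t$ and $h$, then a suitable $\Pi$ gives, with probability at least $1-\delta$,*
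$$\mathrm{Reg}_T\le\widetilde O\big(H^{5/2}d^3A\sqrt{d+\log|\Phi|}\;T^{3/4}\big).$$

## 4 Lower Bounds

Regret in contextual bandits scales with $\sqrt A$. The factor $A$ in Theorem 3.1 is nevertheless necessary. One action can lead to states that look like all the others, but in which a particular second action is better. The learner must then search over pairs of actions.

**Theorem 4.1.** *Let $d\ge2$, $A\ge16$, $H\ge\lceil\log_Ad\rceil+2$, $N\ge(dA)^9$ and $T\ge dA^2\log N$. There are classes with $|\Phi|,|\Pi|\le N$ such that every algorithm has*
$$\mathbb E\,\mathrm{Reg}_T(\Pi)\gtrsim A\sqrt{dT\log N}$$
*for some transition satisfying Assumption 2.1 and some oblivious loss sequence.*

With a finite class $\mathcal M$ of rank-$d$ transitions containing $P^\star$, regret $O\big(H^2\sqrt{dAT\log(|\Pi||\mathcal M|/\delta)}\big)$ is achievable (Remark B.6). For fixed $d$ and $H$, the optimal exponent of $A$ is thus $1$ without a model class, while $1/2$ is achievable with one.

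**Theorem 4.2.** *In the setting of Corollary 3.3, every algorithm has worst-case $\mathbb E\,\mathrm{Reg}_T\gtrsim T^{3/4}$, already for $d=1$, $A=H=2$, $|\Phi|\le4\sqrt T$ and an oblivious adversary.*

Both proofs are in Appendix D.

## 5 Conclusion

A feature class suffices for $\sqrt T$ regret against a policy class in low-rank MDPs, even with arbitrary adaptive losses. Three questions are not settled here. Our upper and lower bounds differ in $d$ and $H$. Theorem 4.1 does not show that the factor $A$ is needed for linear losses. Finally, Algorithm 1 solves a large saddle-point problem, so it does not supersede the oracle-efficient algorithms of LMWZ.

## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Y. Baraud, L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*
- Z. Chase, S. Ito and I. Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
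- K. Fan (1953). Minimax theorems. *PNAS*.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.
- T. Lattimore and C. Szepesvári (2020). Exploration by optimisation in partial monitoring. *COLT*.
- H. Liu, Z. Mhammedi, C.-Y. Wei and J. Zimmert (2024). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
- H. Liu, C.-Y. Wei and H. Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- H. Liu, C.-Y. Wei and J. Zimmert (2025a). Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974.
- H. Liu, C.-Y. Wei and J. Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
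- A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- C. Zhao, R. Yang, B. Wang, X. Zhang and S. Li (2023). Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. arXiv:2311.07876.

## Appendix A. Related Work

**Adversarial MDPs with function approximation.** Zhao et al. (2023) studied adversarial low-rank MDPs with full information, and LMWZ added bandit feedback. The $\sqrt T$ bound of Liu et al. (2025a) depends on the size of a transition class. Liu et al. (2025b) give model-free bandit guarantees for more general transitions. Their rates are $T^{3/4}$ or larger, and they assume a known linear loss feature. When all features are known and losses are linear, Liu, Wei and Zhou (2026) obtain $\sqrt T$ regret in polynomial time.

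**Agnostic learning.** With a policy class but no feature class, Sekhari et al. (2021) show that the sample complexity of low-rank MDPs is exponential in $d$, even for fixed rewards.

**Techniques we use.** The saddle point is exploration by optimization (Lattimore and Szepesvári, 2020), in the high-probability form of Foster et al. (2022). Its value is bounded by posterior sampling, as in Russo and Van Roy (2016). Experts that aggregate many models appear in Liu et al. (2025a).

The antisymmetric statistic $\tau$ is in the style of ρ-estimation (Baraud et al., 2017). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), the usual determinant-doubling argument, the coverability potential of Xie et al. (2023), and Maurey's sampling argument. Theorem 4.1 hides a good expert in one of many groups, as in Chase et al. (2025), and hides latent states in a large observation space, as in Sekhari et al. (2021).

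The record tests and the information bound built on them (Lemma B.4) are the new parts of the upper bound.

## Appendix B. Proof of Theorem 3.1 (Model-Free, Arbitrary Losses)

### B.1 The Confidence Set

**Lemma B.1.** *With probability at least $1-\delta/4$, $P^\star\in\mathcal C_t$ for all $t\le T$.*

*Proof.* Fix $h,n,U,g$ and put $g'=P_h^\star U$. Define
$$\theta_i=\frac{g_i-g_i'}{g_i+g_i'+1/T},\qquad\Delta=\sum_i\theta_i(g_i-g_i').$$
Let $\tau_s$ be the $s$-th summand in (2). Each of $U,g,g'$ has nonnegative coordinates summing to at most one. Hence $|\tau_s|\le2$ and, by Cauchy–Schwarz,
$$\mathbb E[\tau_s\mid z_h^s]=-\Delta/2,\qquad\mathbb E[\tau_s^2\mid z_h^s]\le2\sum_i\theta_i^2g_i'+\sum_i\theta_i^2(g_i+g_i')\le3\Delta.$$

Using $e^v\le1+v+v^2$ for $v\le1$, we get
$$\mathbb E[e^{\tau_s/12}\mid\text{past},\pi^s]\le\exp\big(-d_h^{P^\star,\pi^s}(\Delta)/48\big).$$
By Ville's inequality, with probability at least $1-\delta'$,
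$$D_{t,h}^{P^\star}(\Delta)+4\sum_{s<t}\tau_s\le48\log(1/\delta')\qquad\text{for all }t.$$
Moreover, $\Delta\ge\|\sqrt g-\sqrt{g'}\|_2^2-n/T$.

The classes $\mathcal U^n_{h+1}$ and $\mathcal L_h^n$ have internal, coordinatewise sup-norm $2\varepsilon$-nets of log-size $O\big(n(\log(|\Pi||\Phi|)+d\log T)\big)$. Rounding $U$ and $g$ changes each $\tau_s$ by $O(nT\varepsilon)$ and the squared distance by $O(n\sqrt\varepsilon)$. It therefore changes the left side of (2) by $O(n)$. A union bound over $h$, $n$ and the nets finishes the proof. ∎

**Lemma B.2.** *Let $P,P^\circ\in\mathcal C_t$. For $n\le T$ and $U\in\mathcal U_{h+1}^n$,*
$$D_{t,h}^{P^\circ}\big(\|\sqrt{P_hU}-\sqrt{P^\circ_hU}\|_2^2\big)\le n\beta. \tag{4}$$
*For $\pi\in\Pi$, $B\in\mathcal B_h$ and $u\in\mathcal L_h$,*
$$\big|d_h^{P,\pi}(\mathbf 1_Bu)-d_h^{P^\circ,\pi}(\mathbf 1_Bu)\big|\le2\sqrt{r\beta}\;w_t^{P^\circ}(\pi). \tag{5}$$

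*Proof.* Apply (2) to $P^\circ$ with $g=P_hU$, and to $P$ with $g=P_h^\circ U$. Both choices lie in $\mathcal L_h^n$ by Lemma E.1. Since $\tau$ is antisymmetric in its first two arguments, adding the two inequalities gives (4).

For (5), put $f_h=\mathbf 1_Bu$. Define backwards $W_l(x)=f_l(x,\pi(x))$ and $f_{l}=P_lW_{l+1}\in\mathcal L_l$. The difference in (5) telescopes to
$$\sum_{l<h}d_l^{P^\circ,\pi}(P_lW_{l+1}-P_l^\circ W_{l+1}).$$
We have $W_{l+1}/r\in\mathcal U^1_{l+1}$, because $\pi_0=\pi_1=\pi$ and $\psi_0=\psi_1=(1,0,\dots,0)$ give $\chi_1\equiv1$. Thus $F=|\sqrt{P_lW_{l+1}}-\sqrt{P^\circ_lW_{l+1}}|$ satisfies $F\le1$ and $D_{t,l}^{P^\circ}(F^2)\le r\beta$. The integrand is at most $2F$ in absolute value, so (3) gives the claim. ∎

### B.2 Records of Random Policies

**Lemma B.3.** *If $(\pi_i,\psi_i)_{i=0}^T$ are i.i.d., then for every $(x,a)$,*
$$\sum_{i=1}^Ti\,\mathbb P\big[\pi_0(x)=a,\ \chi_i(x)=1\big]\le r^2,$$
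$$\mathbb P\big[\pi_0(x)=a,\ K_T(x,a)\text{ does not cover }\psi_0\big]\le r/T.$$

*Proof.* Given samples $1,\dots,i-1$, let $v_i$ be the probability that a fresh labelled policy plays $a$ at $x$ and is not covered by $K_{i-1}(x,a)$. The sequence $v_i$ is nonincreasing. It is also the conditional probability that $i$ is a record, so
$$\mathbb E\Big[\sum_{i=l}^Tv_i\,\Big|\,\text{samples }1,\dots,l-1\Big]\le r.$$
The first quantity in the lemma equals $\mathbb E\sum_iiv_i^2\le\mathbb E\sum_lv_l\sum_{i\ge l}v_i\le r^2$. The second equals $\mathbb Ev_{T+1}\le r/T$. ∎

### B.3 Bounding Regret by Information

Fix $t$ and a finitely supported distribution $\nu$ on $\Omega_t$. Let $p$ be its marginal on $\mathcal E$. For $l$ in the support of $p$, let $\mathbb E_l$ average over $\omega\sim\nu$ conditioned on having expert $l$. Let $O_l^j$ be the law of the observation when $\omega$ is drawn in this way and $\pi_j$ is played. With $\mathrm H^2(O,O')=\sum_o(\sqrt{O(o)}-\sqrt{O'(o)})^2$, define
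$$R=\sum_{e,k}p_ep_k\big(\mathbb E_kV^{P,\pi_e}(\ell)-\mathbb E_eV^{P,\pi_e}(\ell)\big),$$
$$I=\sum_{e,k,j}p_ep_kp_j\,\mathrm H^2(O_e^j,O_k^j),\qquad\bar w=\mathbb E_\nu\sum_jp_jw_t^P(\pi_j).$$
Here $R$ is the expected regret, under $\nu$, of playing the policy of an expert drawn from $p$.

**Lemma B.4.** *For a large enough absolute constant $C$ in the definitions of $\Gamma$ and $\gamma$, we have $R\le\Gamma\sqrt I+\gamma\bar w$.*

*Proof.* Choose $P^\circ$ in the support of $\nu$ with $\sum_jp_jw_t^{P^\circ}(\pi_j)\le\bar w$. Abbreviate
$$w_j=w_t^{P^\circ}(\pi_j),\qquad d_h^j=d_h^{P^\circ,\pi_j},\qquad D_h=D_{t,h}^{P^\circ}.$$
Fix $h\in\{2,\dots,H-1\}$ and let $R_h$ be the contribution of $\ell_{h+1}$ to $R$. Throughout, $l$ ranges over $\{e,k\}$, and $\mathbb E_l$ averages only over $(P,\ell)$.

**Step 1: fixing the next state.** For a state $x'$ in layer $h+1$ and an expert $e$, put
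$$u_\omega(z)=P_h(x'\mid z)\,\ell_{h+1}(x',\pi_e(x')),\qquad u_l=\mathbb E_lu_\omega,\qquad M_l=\mathbb E_lm_h^P(x').$$
All transitions averaged by $\mathbb E_l$ share the feature $\phi_l$, so $u_l\in M_l\mathcal L_h$.

The expected loss of $\pi_e$ at layer $h+1$ under $\omega$ is $d_h^{P,\pi_e}(\sum_{x'}u_\omega)$, and $\sum_{x'}u_\omega\in\mathcal L_h$. By (5),
$$R_h\le4\sqrt{r\beta}\,\bar w+\sum_{x'}\sum_{e,k}p_ep_k\,d_h^e(u_k-u_e). \tag{6}$$

For each $x'$, partition the experts into *cells* according to the pair $(\pi_e(x'),\lfloor\log_2w_e\rfloor)$. There are $O(A\log T)$ cells. Given $x'$ and a cell $S$, draw $e=j_0,j_1,\dots,j_T$ i.i.d. from $p(\cdot\mid S)$, and draw $k\sim p$ independently. Write $\mathbb E_S$ for this expectation, and
$$\langle X\rangle=\sum_{x'}\sum_Sp(S)\,\mathbb E_S[X].$$
The last term in (6) is $\langle d_h^e(u_k-u_e)\rangle$. Lemma E.1 gives
$$\langle M_l\rangle\le d,\qquad\langle w_eM_l\rangle\le d\bar w. \tag{7}$$

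**Step 2: covering $\pi_e$ by records.** The state distributions $d_h^j(\cdot)$ form a finite set spanning at most $d$ dimensions. Choose a maximum-volume basis among them. By Cramer's rule, every $d_h^j$ has coordinates in $[-1,1]$ in this basis. Label $\pi_j$ with these coordinates, rounded to the grid and padded with zeros if necessary.

Let $\lambda$ be the sum of the basis distributions. Then $d_h^j(x)\le\lambda(x)$ and $\sum_x\lambda(x)\le d$. Define $\chi_1,\dots,\chi_T$ from the labelled policies of $j_0,\dots,j_T$. Let $\xi(x)$ indicate that $K_T(x,\pi_e(x))$ does not cover $\psi_0$.

Suppose $\xi(x)=0$. The first list that covers $\psi_0$ consists exactly of the $\psi_i$ with $\chi_i(x)=1$. Let $\Lambda=\varepsilon^2I+\sum_i\chi_i(x)\psi_i\psi_i^\top$, $c_i=\psi_i^\top\Lambda^{-1}\psi_0$ and $v=\varepsilon\Lambda^{-1}\psi_0$. Then
$$\psi_0=\sum_i\chi_i(x)c_i\psi_i+\varepsilon v,\qquad\sum_i\chi_i(x)c_i^2+\|v\|_2^2=\psi_0^\top\Lambda^{-1}\psi_0\le1.$$
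Accounting for the rounding of at most $r+1$ labels, we obtain, for every $x$,
$$d_h^e(x)\le\sum_i\chi_i(x)d_h^{j_i}(x)+\big((r+2)\varepsilon+\xi(x)\big)\lambda(x). \tag{8}$$

Choose $B\in\mathcal B_h$ by applying (1) to $u_k,u_e$ with $c=M_k+M_e$. Define
$$W_{\omega,i}(x)=\chi_i(x)(\mathbf 1_Bu_\omega)(x,\pi_e(x)),$$
$$g_{l,i}=\mathbb E_l[P_{h-1}W_{\omega,i}],\qquad g^\circ_{l,i}=\mathbb E_l[P^\circ_{h-1}W_{\omega,i}].$$
Multiply (8) by $(u_k-u_e)_+(x,\pi_e(x))$ and sum over $x$. This gives
$$\begin{aligned}d_h^e(u_k-u_e)\le{}&\sum_id_{h-1}^{j_i}(g^\circ_{k,i}-g^\circ_{e,i})+2\varepsilon rd(M_k+M_e)\\&+\sum_x\big((r+2)\varepsilon+\xi(x)\big)\lambda(x)\,u_k(x,\pi_e(x)).\end{aligned}$$

Since $k$ is independent of the $j_i$, Lemma B.3 bounds the bracket of the $\xi$ term by
$$\frac rT\sum_{x',x,a}\lambda(x)\,\mathbb E_\nu P_h(x'\mid x,a)\le \frac{rdA}T.$$
The $\varepsilon$ terms contribute $O(\varepsilon rd^2)$. As $\bar w\ge T^{-1/2}$ and $T\ge dA$,
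$$\langle d_h^e(u_k-u_e)\rangle\le\Big\langle\sum_id_{h-1}^{j_i}(g^\circ_{k,i}-g^\circ_{e,i})\Big\rangle+O(rd\sqrt A\,\bar w). \tag{9}$$

**Step 3: the size of the tests.** Define
$$s_{l,i}=\sum_x\chi_i(x)\,\mathbb E_l\Big[\big(m_{h-1}^{P^\circ}(x)+m^P_{h-1}(x)\big)P_h(x'\mid x,\pi_e(x))\Big],$$
$$c(x')=\sum_{x,a}\mathbb E_\nu\Big[\big(m_{h-1}^{P^\circ}(x)+m^P_{h-1}(x)\big)P_h(x'\mid x,a)\Big].$$
Both $\sup g^\circ_{l,i}$ and $\mathbb E_l\sup(P_{h-1}W_{\omega,i})$ are at most $s_{l,i}$. Also, $\sum_{x'}c(x')\le2dA$.

By Lemma B.3 and the independence of $k$, every cell satisfies
$$\mathbb E_S\sum_ii\,s_{k,i}\le r^2c(x'). \tag{10}$$
It follows that
$$\Big\langle w_e\sum_ii\,s_{k,i}\Big\rangle\le4r^2dA\,\bar w,\qquad\Big\langle w_e\sum_is_{l,i}\Big\rangle\le2rd\,\bar w. \tag{11}$$
The first bound uses (10) and the fact that $w$ varies by at most a factor two within a cell. The second uses $\sum_i\chi_i\le r$ and then sums over $x'$.

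**Step 4: replacing $g^\circ$ by $g$.** Put $F_{l,i}=|\sqrt{g_{l,i}}-\sqrt{g^\circ_{l,i}}|$. For every $\omega$ and $n\le T$, the vector $(W_{\omega,i})_{i\le n}$ lies in $r\,m_h^P(x')\,\mathcal U_h^n$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex and homogeneous of degree one. So (4) gives
$$\sum_{i\le n}D_{h-1}(F_{l,i}^2)\le rM_l\,n\beta.$$
Summation by parts yields
$$\sum_{i\le T}\frac{D_{h-1}(F_{l,i}^2)}i\le rM_l\beta(1+\log T). \tag{12}$$

We claim that, pointwise and with $s=s_{k,i}$,
$$g^\circ_{k,i}-g^\circ_{e,i}\le(g_{k,i}-g_{e,i})_++2\sqrt s\sum_l\min\{\sqrt s,F_{l,i}\}. \tag{13}$$
We may assume the left side is positive, so that both $g^\circ_{l,i}$ are at most $s$. Then
$$|g^\circ_{l,i}-\min\{g_{l,i},s\}|\le2\sqrt s\min\{\sqrt s,F_{l,i}\}.$$
Also, $\min\{g_{k,i},s\}-\min\{g_{e,i},s\}\le(g_{k,i}-g_{e,i})_+$. These two facts prove (13).

By (3) and $w_{j_i}\le2w_e$, the last term of (13) contributes to (9) at most
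$$4\sum_l\Big\langle w_e\sum_i\Big(s_{k,i}+\sqrt{s_{k,i}\,D_{h-1}(F_{l,i}^2)}\Big)\Big\rangle.$$
Apply Cauchy–Schwarz with weights $i$ and $1/i$, and then (7), (11) and (12). The contribution is
$$\lesssim rd\,\bar w+\sqrt{r^2dA\bar w}\,\sqrt{rd\beta\bar w\log T}\lesssim r^{3/2}d\sqrt{A\beta\log T}\;\bar w. \tag{14}$$

**Step 5: the remaining term is observable.** We have $g_{l,i}\in s_{l,i}\mathcal L_{h-1}$. Choose $B_i\in\mathcal B_{h-1}$ by applying (1) to $g_{k,i},g_{e,i}$ with $c=s_{k,i}+s_{e,i}$. Consider the set of observations
$$Y_i=\{z_{h-1}\in B_i,\ \chi_i(x_h)=1,\ z_h\in B,\ x_{h+1}=x',\ b_{h+1}=1\}.$$
The policy $\pi_{j_i}$ agrees with $\pi_e$ wherever $\chi_i=1$. It also agrees with $\pi_e$ at $x'$, because the two experts share a cell. Hence
$$O_l^{j_i}(Y_i)=\mathbb E_l\Big[d_{h-1}^{P,\pi_{j_i}}\big(\mathbf 1_{B_i}P_{h-1}W_{\omega,i}\big)\Big]\le s_{l,i}.$$

Apply (5) for each $\omega$, after dividing $P_{h-1}W_{\omega,i}$ by its supremum. Since $\varepsilon\le w_e$,
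$$d_{h-1}^{j_i}\big((g_{k,i}-g_{e,i})_+\big)\le O_k^{j_i}(Y_i)-O_e^{j_i}(Y_i)+O\big(\sqrt{r\beta}\,w_e(s_{k,i}+s_{e,i})\big).$$
By (11), the error terms total $O(r^{3/2}d\sqrt\beta\,\bar w)$.

Let $\mathrm H^2_{x'}(e,k,j)$ be the part of the sum defining $\mathrm H^2(O_e^j,O_k^j)$ over observations with $x_{h+1}=x'$. From $a-b\le2\sqrt a\,|\sqrt a-\sqrt b|$ and the triangle inequality in $\ell_2$,
$$O_k^{j_i}(Y_i)-O_e^{j_i}(Y_i)\le2\sqrt{s_{k,i}\,\mathrm H^2_{x'}(e,k,j_i)}.$$

Put $I_{x',S}=\sum_{e,j\in S}\sum_kp_ep_jp_k\mathrm H^2_{x'}(e,k,j)$, so that $\sum_{x',S}I_{x',S}\le I$. Use Cauchy–Schwarz first within a cell, with weights $i$ and $1/i$ and the bound (10), and then across all pairs $(x',S)$:
$$\Big\langle\sum_i\sqrt{s_{k,i}\,\mathrm H^2_{x'}(e,k,j_i)}\Big\rangle\le\sum_{x',S}r\sqrt{(1+\log T)\,c(x')\,I_{x',S}}\lesssim rA\sqrt{dI}\,\log T.$$
The last step uses $\sum_{x',S}c(x')\lesssim dA^2\log T$.

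Combining this with (6), (9) and (14) gives
$$R_h\lesssim rA\sqrt{dI}\log T+r^{3/2}d\sqrt{A\beta\log T}\;\bar w.$$
Summing over $h$ proves the lemma. ∎

### B.4 Bounding the Saddle Value

**Lemma B.5.** *If $\Omega_t\neq\emptyset$, the minimum in Algorithm 1 is attained and is at most $4\eta\Gamma^2$.*

*Proof.* Use the variables $q(\pi)$ and $y(\pi,o,e)=q(\pi)\sigma(e\mid\pi,o)$. They range over a convex set that is compact in the product topology.

The only nonlinear terms of $J_t$ are nonnegative multiples of $q^{3/2}y^{-1/2}$, taken to be zero at $q=0$. This function is jointly convex. The constraint $\sigma\ge\rho_t/2$ and dominated convergence make $J_t$ continuous. By Lemma E.3, it suffices to bound $\min_{q,\sigma}\mathbb E_\nu J_t$ for each finitely supported $\nu$.

Let $q$ be the law of $\pi_j$ for $j\sim p$. Let $\sigma$ be the average of $\rho_t$ and the posterior $p(\cdot\mid\pi,o)$, which is defined arbitrarily on null observations. Put $\bar O^j=\sum_ep_eO_e^j$. When $\pi_j$ is played,
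$$\mathbb E\sqrt{\frac{\rho_t(e)}{p(e\mid\pi_j,o)}}=\sum_e\sqrt{\rho_t(e)p_e}\,\Big(1-\tfrac12\mathrm H^2(O_e^j,\bar O^j)\Big)\le1-\frac14\sum_ep_e\mathrm H^2(O_e^j,\bar O^j).$$
The inequality uses Cauchy–Schwarz, $v^2\le v$ on $[0,1]$, and $\sqrt{1-v}\le1-v/2$.

The mean minimizes the mean squared distance in $\ell_2$, so
$$\sum_{e,k}p_ep_k\mathrm H^2(O_e^j,O_k^j)\le2\sum_ep_e\mathrm H^2(O_e^j,\bar O^j).$$
Convexity of $v\mapsto v^{-1/2}$ now gives $\mathbb E[1-\sqrt{\rho_t(e)/\sigma(e\mid\pi,o)}]\ge I/16$. By Lemma B.4,
$$\mathbb E_\nu J_t\le R-\gamma\bar w-\frac I{16\eta}\le\Gamma\sqrt I-\frac I{16\eta}\le4\eta\Gamma^2.\qquad∎$$

### B.5 Putting It All Together

Let $\mathbb E^t$ condition on the past and on $\ell^t$. Fix $\pi^\star\in\Pi$, let $e=(\pi^\star,\phi^\star)$, and put $Z_t=\sqrt{\rho_t(e)/\rho_{t+1}(e)}$.

The product $\prod_t(Z_t/\mathbb E^tZ_t)$ has mean one, and $\prod_tZ_t\ge|\mathcal E|^{-1/2}$. Apply Markov's inequality and a union bound over $\pi^\star$. With probability at least $1-\delta/4$,
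$$\sum_t(1-\mathbb E^tZ_t)\le-\sum_t\log\mathbb E^tZ_t\le\tfrac12\log|\mathcal E|+\log(4|\Pi|/\delta)\le\beta.$$

On the event of Lemma B.1, $(e,P^\star,\ell^t)\in\Omega_t$ for every $t$. Summing Lemma B.5 over $t$ then gives
$$\sum_t\Big(\mathbb E^tV^{P^\star,\pi^t}(\ell^t)-V^{P^\star,\pi^\star}(\ell^t)\Big)\le4\eta\Gamma^2T+\frac\beta\eta+\gamma\sum_t\mathbb E^tw_t^{P^\star}(\pi^t).$$

For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $w_t^{P^\star}(\pi^t)/(2H)$, and use Lemma E.2. With probability at least $1-\delta/4$,
$$\sum_t\mathbb E^tw_t^{P^\star}(\pi^t)\le2\sum_tw_t^{P^\star}(\pi^t)+4H\log(4/\delta)\lesssim H\sqrt{dAT\log T}.$$

Finally, Azuma's inequality removes $\mathbb E^t$ from the learner's values at a cost of $O(H\sqrt{\beta T})$, with probability at least $1-\delta/4$. Therefore
$$\mathrm{Reg}_T(\Pi)\lesssim\Gamma\sqrt{\beta T}+\gamma H\sqrt{dAT\log T}\lesssim H^2d^3A\sqrt{\beta T}\,\log^{5/2}T.\qquad∎$$

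**Remark B.6 (Model-based comparison).** The following bound is essentially that of Liu et al. (2025a) combined with coverability. Given a finite class $\mathcal M$ of rank-$d$ transitions, use experts $e=(\pi_e,P_e)\in\Pi\times\mathcal M$, triples $(e,P_e,\ell)$, and $\gamma=0$.

Let $F_{e,k,h}(z)$ be the Hellinger distance between the laws of $(b_h,x_{h+1})$ given $z_h=z$ under $\mathbb E_e$ and $\mathbb E_k$. The triangle inequality gives $d_h^{P_k,\pi_j}(F_{e,k,h}^2)\le4\mathrm H^2(O_e^j,O_k^j)$. The simulation lemma, Cauchy–Schwarz and Lemma E.1 give
$$R\le H\sum_{h,e,k}p_ep_k\,d_h^{P_k,\pi_e}(F_{e,k,h})\le H\sum_h\Big(dA\sum_{e,k,j}p_ep_kp_j\,d_h^{P_k,\pi_j}(F^2_{e,k,h})\Big)^{1/2}\le2H^2\sqrt{dAI}.$$
Sections B.4 and B.5, with $\Gamma=2H^2\sqrt{dA}$, yield the bound quoted in Section 4.

## Appendix C. Proofs of Corollaries 3.2 and 3.3

Let $\bar\ell=\frac1T\sum_t\ell^t$. The best policy in hindsight is optimal for $(P^\star,\bar\ell)$. By the performance difference lemma, a policy that is greedy for a uniform $H\varepsilon$-approximation of the optimal $Q$-function is $2H^2\varepsilon$-optimal.

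**Proof of Corollary 3.2.** Let $\Pi$ contain the greedy policies for all $(g_h)_{h\le H}$ with $g_h\in\mathcal G_h(\phi)$ for a common $\phi\in\Phi$. Then $\log|\Pi|\le\log|\Phi|+Hd\log(3/\varepsilon)$.

The optimal $Q$-function for $\bar\ell$ satisfies $Q_h/H\in\mathcal L_h(\phi^\star)$. So $\mathrm{Reg}_T\le\mathrm{Reg}_T(\Pi)+2H^2/T$ for every realized loss sequence. Theorem 3.1 finishes the proof. ∎

**Proof of Corollary 3.3.** Let $n=\lceil\sqrt T\rceil$. Let $\Pi$ contain the greedy policies for the functions $Hg_{h,0}+\frac1n\sum_{i=1}^ng_{h,i}$, with all $g_{h,i}\in\mathcal G_h$. Then $\log|\Pi|\le\widetilde O(H\sqrt T(d+\log|\Phi|))$.

Fix a realized loss sequence. Sample $n$ episodes uniformly, round their losses to $\mathcal G_h$, and call the average $\tilde\ell_h$. Hoeffding's maximal inequality gives, for every $x$,
$$\mathbb E\max_a|\tilde\ell_h-\bar\ell_h|(x,a)\le\alpha:=\sqrt{\log(2A)/(2n)}+\varepsilon.$$

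Every state occupancy at layer $h\ge2$ is dominated by $m^{P^\star}_{h-1}$, which has mass at most $d$. Hence some choice of $\tilde\ell$ satisfies $|V^{P^\star,\pi}(\tilde\ell)-V^{P^\star,\pi}(\bar\ell)|\le Hd\alpha$ for all $\pi$.

The optimal $Q$-function for $\tilde\ell$ lies in $\tilde\ell_h+H\mathcal L_h(\phi^\star)$. Thus $\mathrm{Reg}_T\le\mathrm{Reg}_T(\Pi)+2Hd\alpha T+2H^2/T$, and Theorem 3.1 applies. ∎

## Appendix D. Lower Bounds for Bandit Feedback

### D.1 Proof of Theorem 4.1

Put
$$n=\lfloor N/(dA)\rfloor\ge(dA^2)^4,\qquad\theta=\frac T{dA^2}\ge\log N,\qquad\Delta^2=\frac{\log n}{2048\,\theta}.$$

**Construction.** The first $\lceil\log_Ad\rceil$ actions select one of $d$ gates through a deterministic tree. At gate $g$, the learner sees a uniform context $c\in[A]^n$ and takes an action $a$.

The hidden parameters are a *group* $G=(g^\star,a^\star)\in[d]\times[A]$ and an index $\alpha\in[n]$. The next state has a hidden type, either $+$ or $-$. At gate $g^\star$, the type is $+$ exactly when $a=c(\alpha)$. At other gates, it is $+$ with probability $1/A$.

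The learner observes the state $\iota(\text{type},v)$. Here $v$ is uniform on $[T^4]$, and $\iota$ is a fixed hidden bijection from $\{+,-\}\times[T^4]$ to $[2T^4]$. The learner then takes an action $a'$, whose loss is Bernoulli with mean
$$\tfrac12-\Delta\,\mathbf 1\{a'=a^\star\}\big(\mathbf 1\{\text{type}=+\}-1/A\big).$$
These losses are drawn in advance, independently across episodes. All other losses are zero, and any later layers are dummy layers.

The tree uses one-hot features. At the gates, the feature is the pair of type probabilities. It depends only on $(g^\star,\alpha)$, while $\iota$ enters only $\mu^\star$. So the rank is at most $d$ and $|\Phi|\le dn$.

Let $\Pi$ contain, for each $(G,\alpha)$, the policy that goes to $g^\star$, plays $c(\alpha)$, and then plays $a^\star$. Then $|\Pi|\le N$.

**Removing the observed state.** Draw $\iota$ uniformly. The values $v$ in the $T$ episodes are distinct except with probability at most $T^{-2}$. Conditioned on their being distinct, the observed states are uniform without replacement and independent of the types.

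At a cost of at most $1/T$ in regret, we may therefore study the following game. The learner picks $g_t$, sees $c_t$, picks $(a_t,a'_t)$, and observes $b_t\sim\mathrm{Ber}(\frac12-\Delta\xi_t^\alpha)$, where
$$\xi_t^\alpha=\mathbf 1\{(g_t,a_t')=G\}\big(\mathbf 1\{a_t=c_t(\alpha)\}-1/A\big).$$
Call a round a *play* if $(g_t,a'_t)=G$, and a *hit* if in addition $a_t=c_t(\alpha)$. The expected regret is at least $\frac\Delta2\,\mathbb E[T-\#\text{hits}]$.

**A stopped game.** Let $\mathbb P_0$ be the law under which all $b_t$ are fair coins. Choose a group $G$ whose expected number of plays under $\mathbb P_0$ is at most $T/(dA)=A\theta$. Then $\mathbb P_0[\#\text{plays}\ge8A\theta]\le1/8$.

A round is *active* if it is preceded by fewer than $8A\theta$ plays and fewer than $128\theta$ hits. Let $\tilde\xi_t^\alpha$ equal $\xi_t^\alpha$ in active rounds and zero otherwise. Let $\tilde{\mathbb P}$ be the law of the game that uses $\tilde\xi^\alpha_t$, with $\alpha$ uniform.

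For fixed $\alpha$, the likelihood ratio with respect to $\mathbb P_0$ is
$$L_t^\alpha=\prod_{s\le t}\big(1+2\Delta\tilde\xi_s^\alpha(1-2b_s)\big).$$
We have $\sum_t(\tilde\xi_t^\alpha)^2\le128\theta+1+(8A\theta+1)/A^2\le256\theta$. The process $(L_t^\alpha)^2/\prod_{s\le t}(1+4\Delta^2(\tilde\xi_s^\alpha)^2)$ is a $\mathbb P_0$-martingale. Hence
$$\mathbb E_0(L_t^\alpha)^2\le e^{1024\Delta^2\theta}=\sqrt n.$$

Put $X_t=\frac1n\sum_\alpha L_{t-1}^\alpha\tilde\xi_t^\alpha$. Bound $X_t^2$ by dropping the indicator of a play and summing over all possible values of $a_t$. The coordinates of $c_t$ are independent of each other and of the past, so the cross terms vanish. This gives
$$\mathbb E_0X_t^2\le\frac1{n^2}\sum_\alpha\mathbb E_0(L_{t-1}^\alpha)^2\le n^{-1/2}.$$

**Few plays and few hits.** The martingale $\frac1n\sum_\alpha L_t^\alpha$ has increments $2\Delta X_t(1-2b_t)$. So the $\chi^2$-divergence of the law of the history under $\tilde{\mathbb P}$ from $\mathbb P_0$ is at most
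$$\frac{4\Delta^2T}{\sqrt n}\le\frac{\log n}{512\,n^{1/4}}\le\frac1{256}.$$
Therefore $\tilde{\mathbb P}[\#\text{plays}\ge8A\theta]\le\frac18+\frac1{32}$.

The number of active hits equals $\sum_t\tilde\xi_t^\alpha+\#\{\text{active plays}\}/A$. Its mean under $\tilde{\mathbb P}$ is at most
$$\sum_t\mathbb E_0X_t+9\theta\le Tn^{-1/4}+9\theta\le10\theta.$$
It therefore reaches $128\theta$ with probability at most $1/8$.

Thus, with probability at least $1/2$, all rounds are active and there are fewer than $128\theta\le T/2$ hits. The stopped and unstopped games give this event the same probability. The expected regret is therefore at least
$$\Delta T/8-1/T\gtrsim A\sqrt{dT\log N}.$$
Some fixed choice of $\alpha$, $\iota$ and the loss sequence attains this average. ∎

### D.2 Proof of Theorem 4.2

Let $S\in[\sqrt T,2\sqrt T)$ be a power of two. The second-layer state is uniform on a Boolean cube of size $S$, whatever the first action. Let $\mathcal F$ consist of the $S$ Walsh characters and their negatives.

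For $f\in\mathcal F$, define the second-layer loss by $\ell_f(x,1)=1/2$ and $\ell_f(x,2)=(1+f(x))/2$. The first-layer loss is zero. The class $\Phi$ consists of the $2S$ scalar feature pairs $(\phi_1,\phi_2)=(1,\ell_f)$.

Let $\Delta=1/(4\sqrt S)$ and draw $v\in\{\pm1\}^S$ uniformly. By Parseval's identity and Cauchy–Schwarz, the Fourier coefficients of $v$ have $\ell_1$-norm at most $\sqrt S$. So $\Delta v\in\mathrm{conv}(\mathcal F)$, and the adversary can draw $f_t\in\mathcal F$ i.i.d. with mean $\Delta v$. Action 2 at $x$ then has loss $\mathrm{Ber}((1+\Delta v(x))/2)$.

Flipping one coordinate of $v$ changes the law of the history by a KL-divergence of at most $3\Delta^2T/S\le3/16$. By Pinsker's inequality, in each episode and at each state the learner picks the worse action with probability at least $1/4$. Each such mistake costs $\Delta/2$ in expectation. The regret is therefore at least $T\Delta/8\gtrsim T^{3/4}$. ∎

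## Appendix E. Helper Results

**Lemma E.1.** *Let $P\in\mathcal P(\phi)$. Then $P_hU\in\mathcal L_h(\phi)$ for every $U:\mathcal X\to[0,1]$. Moreover, $\sum_{x'}m_h^P(x')\le d$ and $\sum_z\sup_\pi d_h^{P,\pi}(z)\le dA$.*

*Proof.* A finite-dimensional space of functions is closed under pointwise limits, which gives the first claim.

The rows $P_h(\cdot\mid z)$ form a bounded set spanning at most $d$ dimensions. For $\kappa>0$, choose a basis of rows whose volume is within a factor $1+\kappa$ of the supremum. By Cramer's rule, every row has coefficients of size at most $1+\kappa$ in this basis. Hence $\sum_{x'}m_h^P(x')\le(1+\kappa)d$, and we let $\kappa\to0$.

Finally, $d_h^{P,\pi}(x,a)\le m_{h-1}^P(x)$ for $h\ge2$, and the first layer has one state. ∎

**Lemma E.2 (after Xie et al., 2023).** *For all $\pi^1,\dots,\pi^T\in\Pi$,*
$$\sum_tw_{t,h}^{P^\star}(\pi^t)\le2dA+\sqrt{2dAT\log T}.$$

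*Proof.* Fix $z$. Write $\kappa=\max_{\pi\in\Pi}d_h^{P^\star,\pi}(z)$, $y_t=d_h^{P^\star,\pi^t}(z)$ and $D_t=\sum_{s<t}y_s$.

The $y_t$ with $D_t<\kappa$ sum to at most $2\kappa$. For the other rounds, $y_t^2/D_t\le2\kappa\log(D_{t+1}/D_t)$, and these terms sum to at most $2\kappa\log T$. Sum over $z$ using Lemma E.1, and apply Cauchy–Schwarz over $t$. ∎

**Lemma E.3 (Fan, 1953).** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf(x,y)=\sup_y\min_xf(x,y)$.*
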